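# Link Scheduling with One-Bit Feedback under Unknown Interference: The Nakagami Parameter Is the Exponent of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a base station (BS) needs to learn a near-optimal schedule for $K$ device-to-device (D2D) links from ACK/NACK feedback alone. The desired links have Nakagami-$m$ fading. The topology is unknown, and so are the distributions of the interfering signals, which are independent but otherwise arbitrary. We prove that the number of fading blocks needed to come within a constant gap of the optimal throughput is $K^{m+O(1)}$. Up to logarithmic factors, $K^{m+7}$ blocks suffice, and order $K^{m-3/2}$ blocks are necessary. We also obtain regret $K^{O(m)}\sqrt T\ln T$ against the true optimal schedule. Finally, we show that some assumption on the desired link is indispensable. Without one, any scheduler that runs for polynomially many blocks can be held to a fraction $O(\ln^2K/K)$ of the optimal throughput, although the best single link already attains the fraction $1/K$.

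## I. Introduction

Dense D2D networks share spectrum among many short links, and their throughput depends on which links are active together. A BS can coordinate this choice, but it cannot easily collect the $K^2$ channel distributions that determine the best one. It can cheaply collect one bit per active link, which says whether the last packet was decoded.

Kim and Lee [1] asked for a scheduler that uses only these bits, needs no knowledge of the topology or the fading distributions, scales with $K$, and comes within a constant gap of the optimal throughput. This paper determines the learning time of such a scheduler. The answer depends on the desired link. For each fixed Nakagami parameter $m$ the learning time is polynomial in $K$, and its degree is $m$ up to an additive constant. Thus a steadier desired link, which is better for communication, is worse for learning in the worst case.

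### A. Related Works

Schedulers such as ITLinQ [2] rely on measured channel strengths. The BanditLinQ algorithm of [1] instead clusters the links and runs UCB1 [3] in each cluster. For clusters of size $K_c$, its regret bound contains the factor $2^{K-K_c}$. This regret is measured against a quasi-optimal schedule, whose gap is not bounded in terms of the network parameters. General bounds for bandits with network interference [4] are also exponential when every link can affect every receiver.

Polynomial bounds are known under more specific models. No-regret dynamics approximate the capacity of geometric networks [5], [6], also under Rayleigh fading [7]. Conflict graphs can be learned from ACK/NACK traces [8]. For $m=1$ the ACK probability is a product over the interferers, as in the independent cascade model, for which node-level feedback gives $\sqrt T$ regret [9]. For $m\ge2$ this product form fails. To our knowledge, no subexponential bound was known for $m\geq 2$ with arbitrary interference distributions.

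The closest result in form is due to Chen, Han and Wang [10]. For adversarial combinatorial bandits with $N$ arms, a fixed subset size and a known polynomial link of degree $d$, they obtain regret $\tilde\Theta(\sqrt{N^dT})$. Our converses share their idea of hiding a set by matching its low-order effects. Their construction correlates the hidden arms, whereas our channels must be independent. Exponential lower bounds for the exact identification of threshold functions are classical [11], but they concern a single exceptional input and not a large loss of throughput.

Our algorithm uses two known tools. One is a prefix–suffix factorization refined by counterexamples, as in the learning of weighted automata and low-rank sequence models [12], [13]. The other is the determinant potential of linear bandits [14].

### B. Contributions

- We give an algorithm that learns the throughputs of all $2^K$ schedules to within $\varepsilon$ from $\tilde O(K^{m+7}/\varepsilon^2)$ blocks (Theorem 1). A second algorithm has regret $K^{O(m)}\sqrt T\ln T$ (Theorem 2).

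- We prove that order $K^{m-3/2}$ blocks are necessary, even for a gap of order $\sqrt K$ (Theorem 3). This bound uses random out-of-cell interference. Without such interference, the exponent is still at least of order $m^{1/3}$.

- We prove that fully distribution-free scheduling is not scalable (Theorem 4). Attaining even half of the optimal throughput takes $2^{\Omega(\sqrt K)}$ blocks.

Our bounds count fading blocks, and we make no claim about running time. Even with known channels, finding an optimal schedule contains the maximum independent set problem.

## II. System Model and Problem Statement

### A. Network and Channel Model

There are $K\ge2$ links, and we write $[K]=\{1,\ldots,K\}$. In each block the BS activates a set $A\subseteq[K]$. All powers are divided by the thermal noise power. At receiver $k$, let $G_k$ be the desired power, $W_{k,j}$ the power from transmitter $j$, and $Z_k$ the out-of-cell interference. These variables are nonnegative, mutually independent at each receiver, and drawn afresh in each block.

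Link $k$ has a fixed target rate $r_k>0$. If it is active, it returns an ACK when its rate exceeds $r_k$. When its active interferers form the set $B$, this happens with probability

$$
p_k(B)=\mathbb P\Big[\log_2\Big(1+\frac{G_k}{1+Z_k+\sum_{j\in B}W_{k,j}}\Big)>r_k\Big].
$$

Let $\mathcal N_m$ be the class of networks in which each $G_k$ has a Gamma distribution with integer shape $m_k\le m$ and any scale. This is Nakagami-$m_k$ fading with arbitrary path loss. The distributions of $W_{k,j}$ and $Z_k$ are unrestricted. The model of [1] is the special case with $Z_k=0$ and exponential $W_{k,j}$.

### B. Link Scheduling Problem

The BS knows $K$, $m$ and the target rates, and it observes only the ACK/NACK bits. In units of the largest target rate, the throughput is

$$
R(A)=\sum_{k\in A}\frac{r_k}{r_{\max}}\,p_k(A\setminus\{k\}),\qquad R^\star=\max_AR(A).
$$

A schedule is *$\varepsilon$-optimal* if $R(A)\ge R^\star-\varepsilon$. The *learning time* $T_m(K,\varepsilon)$ is the least number of blocks after which some algorithm outputs an $\varepsilon$-optimal schedule with probability at least $2/3$ in every network of $\mathcal N_m$. The *regret* of the schedules $A_1,\ldots,A_T$ is $TR^\star-\sum_t\mathbb E R(A_t)$.

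## III. Optimal Link Scheduling with One-Bit Feedback

We treat one receiver at a time and rename its interferers $1,\ldots,n$, where $n=K-1$. To *probe* $B\subseteq[n]$ is to activate $B$ together with the receiver's own link and read that receiver's bit.

A *counter model* consists of independent variables $X_0,\ldots,X_n$ with values in $\{0,\ldots,m\}$. It defines

$$
p(B)=\mathbb P\Big[X_0+\sum_{j\in B}X_j<m\Big],\quad q_j=\mathbb P[X_j=0],\quad h_j=1-q_j,\quad h(B)=\sum_{j\in B}h_j.
$$

For a set function $f$ and $j\notin B$, put $(E_jf)(B)=f(B\cup\{j\})$. Define $\Delta^q_F=\prod_{j\in F}(E_j-q_j)$. This operator is always evaluated at sets disjoint from $F$.

**Lemma 1.** *In every network of $\mathcal N_m$, the ACK probability of each receiver is a counter model. Every counter model has the following properties.*

1. *$0\le\Delta_F^qp(B)\le p(\emptyset)$, and $\Delta_F^qp(B)=0$ if $|F|\ge m$.*
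2. *$p(B)\le2^me^{-h(B)/2}$.*
3. *There are vectors $x(B),v(B)\in\mathbb R^m$ with $\|x(B)\|\le1$ and $\|v(B)\|^2\le m$ such that $p(B\cup B')=\langle x(B),v(B')\rangle$ for disjoint $B,B'$.*

*Proof.* The variable $G_k/(2^{r_k}-1)$ is the time of arrival number $m_k$ in a Poisson process. An ACK occurs when fewer than $m_k$ arrivals fall in an interval of length $1+Z_k+\sum_BW_{k,j}$. Split this interval into pieces of lengths $1+Z_k$ and $W_{k,j}$. The numbers of arrivals in the pieces are independent. Add $m-m_k$ to the first number and truncate all of them at $m$.

Subtracting $q_j\delta_0$ from the law of $X_j$ restricts it to $\{X_j\ge1\}$. Hence

$$
\Delta_F^qp(B)=\mathbb P\Big[X_0+\sum_{j\in B\cup F}X_j<m,\ \ X_j\ge1\text{ for all }j\in F\Big],
$$

which proves 1. If $Y$ counts the nonzero $X_j$ with $j\in B$, then $p(B)\le 2^m\mathbb E2^{-Y}=2^m\prod_B(1-h_j/2)$, which proves 2. For 3, take $x_i(B)=\mathbb P[X_0+\sum_BX_j=i]$ and $v_i(B')=\mathbb P[\sum_{B'}X_j<m-i]$ for $0\le i<m$. ∎

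### A. Learning Algorithm

The algorithm maintains the counter models that fit the data. While they disagree on some set, it records such a set as a *witness* and uses it to design later probes. Each probe has a random part, drawn according to how often each link appears in the witnesses, followed by a suffix of one witness.

Let $\xi\in(0,1)$ be the accuracy and $\delta\in(0,1)$ the failure probability. With a sufficiently large absolute constant $C$, set

$$
\Lambda=1+2\ln\frac{2^{m+1}}\xi,\quad J=\Big\lceil CKm^2\ln\frac{2Km}\xi\Big\rceil,\quad L=4J\Lambda,\quad \eta=\frac{\xi}{160\sqrt{nJ}\,(3L)^{m/2}}.
$$

Let $\mathcal F$ be the finite set of counter models whose probabilities are multiples of $1/\lceil4Km/\eta\rceil$. Let $N=\lceil C\eta^{-2}\ln(2|\mathcal F|JK/\delta)\rceil$.

**Algorithm 1** (for one receiver). Let $V_0$ be the set of all counter models, and let $S_0=\emptyset$. For $t=1,\ldots,J$, do the following.

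1. Put $N_j=1+|\{i<t:j\in S_i\}|$ and $\sigma_j=N_j/L$.
2. Make $N$ independent probes of the form
$$(U\cap[\ell])\cup(S_i\setminus[\ell]).$$
Here $\ell\in[n]$ and $i\in\{0,\ldots,t-1\}$ are uniform, and $U$ contains each $j$ independently with probability $\sigma_j$. Let $\|\cdot\|_t$ be the $L^2$ norm under this probe distribution.
3. Let $\hat p_t\in\mathcal F$ be a least-squares fit to these $N$ bits. Put $V_t=\{p\in V_{t-1}:\|p-\hat p_t\|_t\le\eta\}$.
4. Define the *spread* of $B$ as $\sup_{V_t}p(B)-\inf_{V_t}p(B)$. If every spread is at most $\xi$, output any member of $V_t$ and stop.
5. Otherwise choose $B$ with spread greater than $\xi$. If $\inf_{V_t}p(B)\ge\xi/2$, put $S_t=B$. If not, let $S_t$ be an inclusion-minimal subset of $B$ with $\inf_{V_t}p(S_t)<\xi/2$.

If some $V_t$ is empty, or the loop ends without stopping, the output is arbitrary.

### B. Learning Time and Regret

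**Theorem 1.** *Run Algorithm 1 for each receiver in a network of $\mathcal N_m$. With probability at least $1-\delta$, the outputs satisfy $|\hat p_k(B)-p_k(B)|\le\xi$ for all $k$ and $B$. The total number of blocks is at most*

$$
C_m\,K^{m+5}\,\xi^{-2}\ln^{2m+3}(2K/\xi)\,\ln(2/\delta).
$$

*Consequently, $T_m(K,\varepsilon)\le C_m'K^{m+7}\varepsilon^{-2}\ln^{2m+3}(2K/\varepsilon)$ for $0<\varepsilon\le1$.*

*Proof.* See Appendix A. ∎

The algorithm learns every link's ACK probability under every schedule. The same data therefore serve for any other weighting of the links, such as queue lengths.

Training of this kind sacrifices throughput. The next theorem shows that the total loss can be held to order $\sqrt T\ln T$.

**Theorem 2.** *For every horizon $T$, some algorithm has regret at most $C_mK^{5m+1}\sqrt T\ln(KT)$ in every network of $\mathcal N_m$.*

*Proof.* See Appendix B. ∎

## IV. Limits of Link Scheduling with One-Bit Feedback

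All the converses hide a set $H$ of benign transmitters. A transmitter outside $H$ occasionally *jams* a receiver, meaning that its received power is $+\infty$. A transmitter in $H$ has almost the same effect on the ACK probability, until many members of $H$ are active together.

Infinite power is only a convenience. For fixed $K$ and a fixed horizon, a sufficiently large finite value changes all probabilities and throughputs by arbitrarily little, and our bounds leave room for this. In this section all target rates equal $1$, and channels at different receivers are independent.

**Lemma 2.** *Let $u=\lfloor\sqrt K/16\rfloor$. Consider networks indexed by $H\subseteq[K]$ in which a link with $n$ active interferers, $j$ of them in $H$, has ACK probability $f(n,j)$. Suppose that, for some $c_0,\zeta,g>0$,*

1. *$f(n,j)\le1-c_0$ and $0<f(n,0)\le e^{-n/u}$;*
2. *$f(n,j)/f(n,0)\ge e^{-j}$ and $|f(n,j)/f(n,0)-1|\le\zeta e^{j+n/(8u)}$;*
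3. *$R^\star_H\ge R^\star_\emptyset+g$ whenever $2u\le|H|\le K/2$.*

*There are $c,C>0$, depending only on $c_0$, for which the following holds. If $K\geq C$ and $g\ge Cu\zeta$, then every algorithm using at most $c/(u\zeta^2)$ blocks outputs a $(g/2)$-optimal schedule with probability at most $3/10$ in one of these networks.*

*Proof.* Put each link in $H$ independently with probability $1/(64u)$. Then $\mathbb E|H|\ge4u$, and $2u\le|H|\le K/2$ with probability at least $9/10$.

Fix a schedule $A$ of size $n+1$. At each of its receivers $j$ is binomial, so $\mathbb Ee^{3j}\le e^{0.3n/u}$. The divergence between Bernoulli laws satisfies $D(a\|b)\le(a-b)^2/(b(1-b))$. Conditions 1 and 2 therefore bound the divergence of the feedback under $\emptyset$ from the feedback under $H$, averaged over $H$, by

$$
(n+1)c_0^{-1}\zeta^2e^{-0.45n/u}=O(u\zeta^2).
$$

They also give $\mathbb E|R_H(A)-R_\emptyset(A)|=O(u\zeta)$.

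Now run the algorithm on the network $\emptyset$, so that its actions are independent of $H$. By Markov's inequality, its output $\hat A$ satisfies $R_H(\hat A)\ge R_\emptyset(\hat A)+g/2$ with probability at most $1/10$. By condition 3, $\hat A$ is then $(g/2)$-optimal for $H$ with probability at most $2/10$.

By the chain rule and Pinsker's inequality, running the algorithm on the network $H$ instead changes the joint law of $(H,\hat A)$ by at most $1/10$ in total variation. ∎

**Theorem 3.** *The following statements hold for sufficiently large $K$, with positive constants depending only on $m$.*

*(a) For every $m\ge2$, we have $T_m(K,c_m\sqrt K)\ge c_mK^{m-3/2}$. This holds even if every desired link is exactly Nakagami-$m$ and the BS knows the distributions of all $G_k$ and $Z_k$.*

*(b) Let $m=2d^3+1$ with an integer $d\ge2$. Even if every desired link is exactly Nakagami-$m$ and every $Z_k$ is zero, finding a $c_mK^{1/4}$-optimal schedule with probability $2/3$ requires $c_mK^{d-1/2}$ blocks.*

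*Proof.* See Appendix C. ∎

Theorems 1 and 3(a) determine the learning time up to a power of $K$ that does not depend on $m$.

**Corollary 1.** *For fixed $m\ge2$ and $\varepsilon>0$, as $K\to\infty$,*

$$
m-\tfrac32-o(1)\ \le\ \frac{\ln T_m(K,\varepsilon)}{\ln K}\ \le\ m+7+o(1).
$$

**Remark 1 (Regret).** An algorithm for regret can output one of its $T$ schedules uniformly at random. By Markov's inequality and Theorem 3(a), its worst-case regret is at least $c_m\sqrt K\,T/3$ for $T<c_mK^{m-3/2}$. At the end of this range the regret has order at least $K^{m/2-1/4}\sqrt T$. The power of $K$ in Theorem 2 must therefore grow linearly with $m$.

We finally drop the Nakagami assumption. The *ergodic sum-spectral efficiency* of $A$ is $\sum_{k\in A}\mathbb E\log_2(1+\mathrm{SINR}_k)$.

**Theorem 4.** *Let $u$ be an integer with $2\le u\le K/192$, let $T\le2^u/(2K^2)$, and let all $Z_k$ be zero. There are a desired-link law with bounded density and two cross-link laws, all known to the BS, with the following property. For every algorithm, the two cross-link laws can be assigned to the transmitters so that:*

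1. *some schedule has throughput and ergodic sum-spectral efficiency at least $K/(131u)$;*
2. *averaged over the first $T$ blocks, the algorithm has expected throughput at most $4u$ and expected sum-spectral efficiency at most $4u\log_2(K+3)$.*

*Proof.* See Appendix D. ∎

**Remark 2 (Approximation ratio).** Take $u=\lceil(a+3)\log_2K\rceil$. Over $K^a$ blocks, the algorithm obtains only a fraction $O(a^2\ln^2K/K)$ of $R^\star$. The best single link always obtains $R^\star/K$, so this fraction is tight up to the logarithmic factor. With $u=\lfloor\sqrt K/33\rfloor$, the algorithm stays below $R^\star/2$ for $2^{\Omega(\sqrt K)}$ blocks.

## V. Conclusion

With Nakagami-$m$ desired links and arbitrary independent interference, learning a near-optimal schedule from ACK/NACK feedback takes $K^{m+O(1)}$ blocks. Without an assumption on the desired links, polynomially many blocks guarantee little more than the best single link. Two exponents remain undetermined. For networks without out-of-cell interference, we have placed the exponent of the learning time only between order $m^{1/3}$ and $m+7$. For $\sqrt T$ regret, the power of $K$ lies between $m/2-1/4$ and $5m+1$.

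## VI. Appendix

### A. Proof for Theorem 1

Fix a receiver, and let $p^*$ be its true counter model, with vectors $x^*,v^*$ from Lemma 1. Write $U_\ell=U\cap[\ell]$ and $S^\ell=S\setminus[\ell]$. We may assume that $J\ge\max(n,\Lambda)$.

**Step 1: the fits are accurate.** Rounding the $K$ laws in $p^*$ gives a member of $\mathcal F$ that is uniformly within $\eta/4$ of $p^*$.

For $f\in\mathcal F$, consider the squared loss of $f$ minus that of $p^*$ on one probe. It lies in $[-1,1]$, has mean $\mu_f=\|f-p^*\|_t^2$, and has variance at most $4\mu_f$. By Bernstein's inequality, with probability at least $1-\delta/(JK)$, its empirical mean is within $\mu_f/2+\eta^2/8$ of $\mu_f$ for all $f\in\mathcal F$. Comparing $\hat p_t$ with the rounded model gives

$$
\tfrac12\mu_{\hat p_t}-\tfrac18\eta^2\le\tfrac3{32}\eta^2+\tfrac18\eta^2,
$$

so $\|\hat p_t-p^*\|_t\le\eta$. Assume from now on that this holds in every round. Then $p^*\in V_t$, and $\|p-p^*\|_t\le2\eta$ for all $p\in V_t$.

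**Step 2: the witnesses.** Every counter model is nonincreasing in $B$. In either case of line 5, the spread of $S_t$ therefore exceeds $\xi/2$.

If $S_t$ is nonempty, deleting one element leaves a set on which every $p\in V_t$ is at least $\xi/2$. Lemma 1(2) then gives $h(S_t)\le\Lambda$ for every $p\in V_t$. The sets $V_t$ decrease, so in round $t$ every $p\in V_t$ satisfies

$$
h(S_t)\le\Lambda,\qquad \sum_j\sigma_jh_j\le\frac{n+J\Lambda}L\le\frac12,\qquad \sigma_j\le\frac12. \tag{1}
$$

Put $\Gamma_\ell=\eta^2I+\sum_{i<t}v^*(S_i^\ell)v^*(S_i^\ell)^\top$. Call $S=S_t$ *covered* if

$$
\sum_{j\in S}\frac1{N_j}\le1\quad\text{and}\quad v^*(S^\ell)^\top\Gamma_\ell^{-1}v^*(S^\ell)\le1\ \text{ for all }\ell\in[n]. \tag{2}
$$

Steps 3–5 show that no witness is covered. Suppose that $S$ is covered, and fix $p\in V_t$ with parameters $q_j,h_j$.

**Step 3: an exact expansion.** Let $\chi_j=1/\sigma_j$ if $j\in U$, and $\chi_j=-q_j/(1-\sigma_j)$ otherwise. Averaging a set function over coordinate $j$ with weight $\chi_j$ applies the operator $E_j-q_j$. Also $\mathbb E\chi_j=h_j$ and $\mathbb E\chi_j^2\le2/\sigma_j$. Define

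$$
\kappa_j=1-\sigma_jh_j,\qquad
(\alpha_j,y_j)=\begin{cases}(q_j,\ (1-\sigma_j)\chi_j),&j\in S,\\ (1,\ -\sigma_j\chi_j),&j\notin S.\end{cases}
$$

Checking the two values of $\chi_j$ shows that $(\alpha_j+y_j)/\kappa_j$ is the indicator that $U$ agrees with $S$ at $j$, divided by the probability of this event. Hence every set function $f$ satisfies

$$
f(S)=\mathbb E\Big[f(U)\prod_j\frac{\alpha_j+y_j}{\kappa_j}\Big].
$$

Expand the product. Group the terms with at least $m$ factors $y_j$ by the position $\ell$ of the $m$th such factor, and leave the coordinates after $\ell$ unexpanded. This gives

$$
f(S)=\mathbb E[\Psi_0f(U)]+\sum_{\ell=1}^n\mathbb E[\Psi_\ell\, f(U_\ell\cup S^\ell)], \tag{3}
$$

where

$$
\Psi_0=\prod_{j\le n}\kappa_j^{-1}\sum_{|F|<m}\ \prod_{j\in F}y_j\prod_{j\in[n]\setminus F}\alpha_j,\qquad
\Psi_\ell=\prod_{j\le\ell}\kappa_j^{-1}\sum_{\substack{|F|=m\\ \max F=\ell}}\ \prod_{j\in F}y_j\prod_{j\in[\ell]\setminus F}\alpha_j.
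$$

For $\ell\geq1$, each term of $\Psi_\ell$ applies an operator $\Delta_F^q$ with $|F|=m$. By Lemma 1(1),

$$
\mathbb E[\Psi_\ell\, p(U_\ell\cup B)]=0\qquad\text{for all }B\subseteq[n]\setminus[\ell]. \tag{4}
$$

**Step 4: the weights are small.** Let $M=3L$. By (1) and (2),

$$
M_1:=\sum_j|\mathbb Ey_j|\le\Lambda+\tfrac12\le\sqrt M,\qquad
M_2:=\sum_j\mathbb Ey_j^2\le2\sum_{j\in S}\frac1{\sigma_j}+2\sum_{j\notin S}\sigma_j\le M.
$$

Let $P$ be a multilinear polynomial of degree at most $m-1$ in the independent variables $y_j$, with coefficients in $[-1,1]$. Expand $P^2$, and group the pairs of monomials by the size $i$ of their intersection. We obtain

$$
\mathbb EP^2\le\sum_{i=0}^{m-1}\frac{M_2^i}{i!}\Big(\sum_{a=0}^{m-1-i}\frac{M_1^a}{a!}\Big)^2\le e^3M^{m-1}.
$$

By (1), $\prod_j\kappa_j\ge1/2$. So $\Psi_0$ is such a polynomial multiplied by a constant at most $2$. For $\ell\geq 1$, $\Psi_\ell$ has the same form in $y_1,\ldots,y_{\ell-1}$, multiplied by $y_\ell$. Therefore

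$$
\sum_{\ell=0}^n\mathbb E\Psi_\ell^2\le4e^3M^{m-1}(1+M_2)\le169M^m. \tag{5}
$$

**Step 5: earlier witnesses control the suffix.** Put $D=p^*-p$ and $d_{\ell,i}^2=\mathbb E D(U_\ell\cup S_i^\ell)^2$. Step 1 gives $\sum_{\ell,i}d_{\ell,i}^2\le4nJ\eta^2$.

Let $w_\ell=\mathbb E[\Psi_\ell\, x^*(U_\ell)]$, so that $\|w_\ell\|^2\le\mathbb E\Psi_\ell^2$. By (4) and Lemma 1(3), for every $B\subseteq[n]\setminus[\ell]$,

$$
\mathbb E[\Psi_\ell\, D(U_\ell\cup B)]=\langle w_\ell,v^*(B)\rangle .
$$

Thus the error depends linearly on the true suffix vector. Apply this identity with $B=S^\ell$ and with each $B=S_i^\ell$. By (2) and Cauchy–Schwarz,

$$
\big(\mathbb E[\Psi_\ell D(U_\ell\cup S^\ell)]\big)^2\le w_\ell^\top\Gamma_\ell w_\ell\le\mathbb E\Psi_\ell^2\cdot\Big(\eta^2+\sum_{i<t}d_{\ell,i}^2\Big).
$$

Also $(\mathbb E[\Psi_0D(U)])^2\le\mathbb E\Psi_0^2\cdot d_{n,0}^2$. Apply (3) to $D$, and use Cauchy–Schwarz over $\ell$ together with (5):

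$$
|D(S)|\le13M^{m/2}\cdot3\sqrt{nJ}\,\eta<\xi/4.
$$

This holds for all $p\in V_t$, so the spread of $S$ is at most $\xi/2$. This contradicts Step 2.

**Step 6: termination.** Consider the nonnegative potential

$$
\sum_j\ln N_j+\sum_\ell\ln\det(\Gamma_\ell/\eta^2).
$$

Adding a witness cannot decrease any term. If the first condition in (2) fails, the first sum increases by at least $\ln(1+\sum_S1/N_j)>\ln2$. If the second fails, the matrix determinant lemma shows that some determinant more than doubles. Hence $J$ rounds without stopping would give

$$
J\ln2<n\ln(J+1)+nm\ln\big(1+(J+1)/\eta^2\big)=O\big(Km^2(\ln(2Km/\xi)+\ln C)\big).
$$

This is false for large $C$. So the algorithm stops, and its output is uniformly within $\xi$ of $p^*$. A union bound over rounds and receivers gives failure probability at most $\delta$.

To count blocks, put $b=\ln(2K/\xi)$. Up to constants depending on $m$, we have

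$$
J=O(Kb),\quad L=O(Kb^2),\quad \eta^{-2}=O(K^{m+2}b^{2m+1}\xi^{-2}),\quad \ln|\mathcal F|=O(Kb).
$$

The total $KJN$ therefore has the stated order. With $\xi=\varepsilon/(2K)$, every throughput is estimated to within $\varepsilon/2$, so a maximizer of the estimate is $\varepsilon$-optimal. ∎

### B. Proof for Theorem 2

We use the following result on misspecified linear bandits [15, Sec. 5]. Suppose that $M$ actions have rewards in $[0,1]$ and known feature vectors in $\mathbb R^D$. Suppose also that their mean rewards are uniformly within $\beta$ of a linear function of the features. Then phased elimination has regret

$$
O\big(\sqrt{DT\ln(MT)}+\beta T\sqrt D\ln T\big).
$$

Let $b=\ln(2K^{2m}T)$ and $N=\lceil K^{3m}b\sqrt T\rceil$. For each receiver, probe each set of size at most $2m-1$ exactly $N$ times. There are at most $K^{2m}$ receiver–set pairs, so this phase has regret at most $K^{2m+1}N$. If the horizon ends during this phase, we are done.

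Fix a receiver with true model $p$, and put $\pi=p(\emptyset)$. By Bernstein's inequality, all its empirical frequencies are within $\nu=2\sqrt{\pi b/N}+b/N$ of the truth. This holds for all receivers simultaneously with probability at least $1-1/T$. Choose a counter model $\hat p$, with parameters $\hat q_j$, that minimizes the largest deviation from these frequencies. Then $|p-\hat p|\le2\nu$ on the probed sets.

For $|F|=2m-1$, expand

$$
\pi\prod_{j\in F}(q_j-\hat q_j)=\prod_{j\in F}\big[(E_j-\hat q_j)-(E_j-q_j)\big]\,p(\emptyset).
$$

A term with at least $m$ factors $E_j-q_j$ vanishes by Lemma 1(1). Every other term has at least $m$ factors $E_j-\hat q_j$. It annihilates $\hat p$, so its absolute value is at most $2^{2m-1}\cdot2\nu$.

It follows that $\prod_F|q_j-\hat q_j|\le\gamma:=\min(1,2\cdot4^{2m-1}\nu/\pi)$, where we take $\gamma=1$ if $\pi=0$. A product over at least $4m-2$ distinct indices is then at most $\gamma^2$. Treating the cases $\pi\le b/N$ and $\pi>b/N$ separately gives $\pi\gamma^2=O_m(b/N)$.

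Put $d=5m-3$. For $|F|=d$, Lemma 1(1) gives

$$
|\Delta^{\hat q}_Fp(B)|\le\sum_{\substack{F'\subseteq F\\|F'|<m}}\Delta^q_{F'}p(B)\prod_{j\in F\setminus F'}|q_j-\hat q_j|\le2^d\pi\gamma^2=O_m(b/N).
$$

Now write $p(S)=\prod_{j\in S}[\hat q_j+(E_j-\hat q_j)]\,p(\emptyset)$. As in (3), group the terms by their first $d$ difference factors. There are at most $K^d$ groups with $d$ such factors, and each equals a value $\Delta_F^{\hat q}p(B)$ multiplied by a number in $[0,1]$. Hence

$$
p(S)=\sum_{\substack{F\subseteq S\\|F|<d}}\Delta^{\hat q}_Fp(\emptyset)\prod_{j\in S\setminus F}\hat q_j+O_m(K^db/N).
$$

The products of the $\hat q_j$ are known. Summing over the receivers, $R(A)/K$ is within $\beta=O_m(K^{2m-3}/\sqrt T)$ of a linear function of at most $K^d$ known features.

Run phased elimination on the $2^K$ schedules for the remaining blocks, with the observed throughput divided by $K$ as the reward. The quoted bound multiplied by $K$, the regret of the first phase, and the contribution of the failure event sum to $O_m(K^{5m+1}\sqrt T\ln(KT))$. ∎

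### C. Proof for Theorem 3

We use a standard fact about moments. Consider the convex cone of moment vectors, of orders $0,\ldots,m-1$, of finitely supported positive measures on $(0,\infty)$. *Its interior contains the moment vector of every positive measure on $[0,\infty)$ with infinite support and finite moments.* Otherwise, a separating hyperplane would give a nonzero polynomial that is nonnegative on $[0,\infty)$ and has a nonpositive integral.

In this proof we rescale powers so that $G_k$ has the Gamma law with shape $m$ and scale $1$. Let $Y$ denote noise plus out-of-cell interference in these units. If the in-cell interference is $I$, the ACK probability is $\mathbb P[\mathrm{Poi}(Y+I)<m]$. We take $u$ as in Lemma 2, and all constants may depend on $m$.

**Part (a).** The equal mixture of $\delta_0$ and the exponential law with mean $2$ has moments $1$ and $i!\,2^{i-1}$ for $i\ge1$. By the moment fact, for some $\tau\in(0,1)$ there is a finitely supported measure $\omega$ on $(0,\infty)$ with moments

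$$
1+\tau,\qquad 1-\tau,\qquad i!\,2^{i-1}\quad(2\le i<m).
$$

Let $Y$ have law proportional to $e^y\,d\omega(y)$. We regard its smallest value as thermal noise and the remainder as out-of-cell interference. Then $\mathbb P[\mathrm{Poi}(Y)\le i]$ is proportional to $1+\tau$ for $i=0$, and to $2^i$ for $1\le i<m$.

Put $\phi=\mathbb P[\mathrm{Poi}(Y)<m]\in(0,1)$. Conditioning on the arrivals due to an additional interference $2x$ gives

$$
\mathbb P[\mathrm{Poi}(Y+2x)<m]=\phi\, e^{-x}\psi(x),\qquad \psi(x)=\mathbb P[\mathrm{Poi}(x)<m]+\tau e^{-x}\frac{x^{m-1}}{(m-1)!}.
$$

We have $\psi(x)\ge e^{-x}$ and $|\psi(x)-1|\le x^{m-1}/(m-1)!$. Moreover, $\psi(x)=1+\tau x^{m-1}/(m-1)!+O(x^m)$, so $\psi(x_0)>1$ for some $x_0\in(0,1)$.

Each transmitter in $H$ delivers the constant power $2/u$ to every other receiver. Each transmitter outside $H$ jams each other receiver with probability $1-e^{-1/u}$, and otherwise delivers zero power. Thus

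$$
f(n,j)=\phi\, e^{-n/u}\psi(j/u).
$$

Since interference only lowers the ACK probability, $f\le\phi$. Conditions 1 and 2 of Lemma 2 hold with $c_0=1-\phi$ and $\zeta=u^{1-m}$.

In the network $\emptyset$, an optimal schedule has $u$ links and throughput $\Theta(u)$. In the network $H$, take $u$ links, of which $\lfloor x_0u\rfloor$ lie in $H$. Their throughput is $(\psi(x_0)+o(1))R_\emptyset^\star$. Condition 3 therefore holds with $g=\Theta(u)$. Lemma 2 gives a lower bound of order $u^{2m-3}=\Theta(K^{m-3/2})$.

**Part (b).** Take $Y=1$ and work with polynomials modulo $z^m$. Represent an interferer of power $W$ by $\mathbb Ee^{W(z-1)}$, with $W=\infty$ contributing zero. The ACK probability is a linear functional $\lambda$ applied to the product of these polynomials, where

$$
\lambda(z^i)=\mathbb P[\mathrm{Poi}(1)<m-i].
$$

Put $y=z+\cdots+z^{m-1}$. The powers $1,y,\ldots,y^{m-1}$ form a basis, and $y^m=0$. Hence $\lambda(P)$ is the coefficient of $y^{m-1}$ in $Q(y)P$, for a fixed polynomial $Q$ with $Q(0)=\lambda(z^{m-1})=1/e$.

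Let $s=2d^2$, so that $m-1=ds$. We choose $w=y^s(1+w_1y+\cdots+w_{(d-1)s}y^{(d-1)s})$ to satisfy

$$
\lambda(y^iw^a)=0\qquad(0\le i<s,\ \ 1\le a<d). \tag{6}
$$

The left side is the coefficient of $y^t$ in $Q(y)(1+w_1y+\cdots)^a$, where $t=(d-a)s-i$. Each $t\in\{1,\ldots,(d-1)s\}$ occurs exactly once. The corresponding coefficient is $aw_t/e$ plus a function of $w_1,\ldots,w_{t-1}$. We can therefore solve (6) successively. Note also that $w^d=y^{m-1}$.

Put $q=e^{-2/u}$ and $\beta=u^{-1-1/(2d)}$, and let $\tau>0$ be a small constant. We give the transmitters the polynomials

$$
q(1+\beta y)\quad\text{outside }H,\qquad q(1+\beta y)(1+\beta\tau w)\quad\text{inside }H.
$$

These polynomials come from valid power distributions. Each equals $q(1-\beta)+q\beta P$, with $P$ close to $1+y$. The coefficients of $1+y$ in $z$ are $1=\int_0^\infty e^{-v}v^i/i!\,dv$. By the moment fact, $P=\int e^{v(z-1)}d\mu(v)$ for a finitely supported positive measure $\mu$. Its mass is bounded by a constant, since all the relevant $P$ lie in the convex hull of finitely many such polynomials. Give $W$ mass $q(1-\beta)$ at zero, the measure $q\beta\mu$ on $(0,\infty)$, and the remaining mass at infinity. The remaining mass is nonnegative for large $K$, because $\beta=o(1/u)$.

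Since $0<\lambda(z^i)\le\lambda(1)<1$ for $i<m$, we have

$$
\lambda(1)q^n\le f(n,0)\le\lambda(1)q^n(1+m\beta)^n\le e^{-n/u} \tag{7}
$$

for large $K$. Also $f\le\lambda(1)$, so condition 1 of Lemma 2 holds. For small $\tau$, each coefficient in $z$ of the inside polynomial is at least half of the corresponding outside coefficient. Thus $f(n,j)\ge2^{-j}f(n,0)$.

Expanding $f(n,j)=q^n\lambda\big((1+\beta y)^n(1+\beta\tau w)^j\big)$ and using (6), we get

$$
\frac{f(n,j)-f(n,0)}{q^n}=\binom jd\frac{(\beta\tau)^d}e+O\Big(\sum_{a=1}^{d-1}\sum_{i=s}^{m-1}(\beta j)^a(\beta n)^i\Big). \tag{8}
$$

Here $(\beta u)^s=u^{-d}$ and $\beta^d\le u^{-d}$. So the right side is $O(u^{-d}e^{j+n/(8u)})$ in absolute value. Together with (7), this proves condition 2 with $\zeta=O(u^{-d})$.

By (7) and $\beta u\to0$, an optimal schedule in the network $\emptyset$ has $(1/2+o(1))u$ links. Choose the same number of links inside $H$. The first term in (8) is then $\Theta(u^{-1/2})$, and the error term is $O(u^{-d})$. Condition 3 holds with $g=\Theta(\sqrt u)=\Theta(K^{1/4})$. Lemma 2 gives a lower bound of order $u^{2d-1}=\Theta(K^{d-1/2})$. ∎

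### D. Proof for Theorem 4

Let $G_k=1+\mathcal E+K\mathbf 1\{\mathcal E>1\}$, where $\mathcal E$ is exponential with mean $1$. Under interference $x$, the ACK probability is $e^{-x}$ for $0\le x\le1$ and $1/e$ for $1\le x\le K$.

Each transmitter in $H$ delivers the constant power $1/u$ to every other receiver. Each transmitter outside $H$ jams each other receiver with probability $1-e^{-1/u}$, and otherwise delivers zero power. Then $R_H(H)\ge|H|/e$.

Put each link in $H$ independently with probability $1/(24u)$. Call a schedule $A$ of size $n$ *revealing* if

$$
j:=|A\cap H|\ge\max\{u,\ n/(4u)\}.
$$

This threshold is at least $u$ and at least six times $\mathbb Ej$. By the Chernoff bound, a fixed schedule is revealing with probability at most $2^{-u}$. If $A$ is not revealing, there are two cases.

- If $n\le4u^2$, then $j\le u-1$. Every receiver has ACK probability $e^{-(n-1)/u}$, exactly as in the network $\emptyset$. The expected number of unjammed receivers is at most $ne^{-(n-1-j)/u}\le u$.

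- If $n>4u^2$, every receiver has at least $n/2$ interferers outside $H$. In both networks, the expected number of unjammed receivers is at most $ne^{-n/(2u)}\le\min\{u,Ke^{-2u}\}$. The two feedback laws are therefore within $Ke^{-2u}$ in total variation.

Couple the runs of the algorithm on the networks $\emptyset$ and $H$. The schedules of the first run are independent of $H$. The probability that one of them is revealing, or that the runs separate, is at most

$$
T(2^{-u}+Ke^{-2u})\le1/K.
$$

Averaged over $H$, each block of the second run therefore has at most $u+1$ unjammed receivers in expectation.

With probability at least $1/2$ we have $|H|\ge K/(48u)$. For some such $H$, the expected number of unjammed receivers per block, averaged over the $T$ blocks, is at most $2(u+1)\le3u$. For this $H$, we have $R_H(H)\ge K/(131u)$. The ergodic sum-spectral efficiency of $H$ is at least its throughput, which proves the first claim.

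A jammed receiver contributes nothing. An unjammed receiver contributes at most $1$ to the throughput, and at most $\log_2(1+\mathbb EG_k)\le\log_2(K+3)$ to the expected spectral efficiency. Replacing the infinite jamming power by a sufficiently large finite one gives the second claim, with $4u$ in place of $3u$. ∎
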